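\documentclass[onecolumn,amsmath,amssymb,notitlepage,a4paper,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\D}{\mathcal D}
\newcommand{\Hi}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Quadratic tests and optimal convergence rates for non-commutative optimization\\ with differential constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A differential non-commutative polynomial optimization problem asks for the least state average of an operator polynomial when some of the operators obey an ordinary differential equation. Ara\'ujo, Garner and Navascu\'es relax this equation by imposing the fundamental theorem of calculus on all test polynomials. They prove, without error bounds, that the relaxation is exact for bounded variables. Under the same hypothesis, we show that tests of degree two in the time-dependent variables suffice. If the tests also have degree at most $d$ in time, every feasible point can be rounded to an exact solution of the differential equation, with error $e^{-\Omega(d)}$ in the objective and $O(d^{-2})$ in the constraints. The degree two and the order $d^{-2}$ are optimal. We next show that, at level $k$ of the associated semidefinite hierarchy, the static moments determine the time-dependent ones up to $e^{-\Omega(k)}$. For a broad class of initial value problems the hierarchy therefore converges exponentially fast, and we prove a lower bound of the same form. For quenches of spin systems the error bound is independent of the system size.
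\end{abstract}

\maketitle

\section{Introduction}
In non-commutative polynomial optimization (NPO) one minimizes the average of an operator polynomial over all Hilbert spaces, states and operators that satisfy given polynomial inequalities. When the constraints bound the operators (the Archimedean condition), a hierarchy of semidefinite programs (SDPs) converges to the solution \cite{PNA}.

Time evolution does not fit this framework directly. Building on the classical construction of Lasserre et al.~\cite{LHPT}, Ara\'ujo, Garner and Navascu\'es \cite{AGN} introduced differential NPO (DNPO) problems and relaxed each of them to an NPO problem with infinitely many state constraints. Their main result \cite[Theorem 1]{AGN} is that an Archimedean relaxation is exact, so that its SDP hierarchy is complete. The proof uses test polynomials of unbounded degree in all variables, and gives no estimate for any truncation.

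A related hierarchy for time evolution was studied numerically in \cite{LMN}, and the construction of \cite{AGN} was extended to quantum control in \cite{NB}. We know of no convergence rate for DNPO problems. For classical optimal control, the rates in \cite{KHJ,STL} range from doubly logarithmic to polynomial. For static NPO problems there are rates for the Pauli algebra \cite{KLM,ABRB}, but no computable rate can hold for all Archimedean problems (see \cite{Lin} and the discussion in \cite{KLM}). A general quantitative theorem must therefore separate the error due to the dynamics from that of the static problem.

We prove two such theorems, both for every Archimedean DNPO problem. Theorem~\ref{th:main} strengthens \cite[Theorem 1]{AGN}: it only uses tests that are quadratic in the time-dependent variables, and it bounds the effect of truncating them in time. Theorem~\ref{th:level} eliminates the time-dependent variables at each finite SDP level, with an exponentially small error. We deduce exponential convergence of the hierarchy for initial value problems with tame initial data (Theorem~\ref{th:rate}) and for quenches from computational basis states (Theorem~\ref{th:quench}).

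The proofs adapt two known ideas. The first is weak--strong uniqueness through a quadratic relative energy \cite{Dafermos,BDS}; see \cite{CHMS,Lebarbe} for related results on commutative moment relaxations. Here the estimate has to be carried out in operator norm, with finitely many time moments, and without knowing that a solution exists. The second is the summation of a Taylor series in time through a conformal map. It goes back to Poincar\'e, and we use the logarithmic map that Wild and Alhambra \cite{WA} adapted from Barvinok \cite{Barvinok}; see also \cite{Zhu}. A feasible point of an SDP does not come with an analytic function of time, so we construct a substitute and continue it with an almost analytic extension \cite{Dynkin}.

Section~\ref{sec:def} recalls the problems and fixes notation. Section~\ref{sec:results} states the general theorems, and Section~\ref{sec:examples} tests their optimality on three examples. Section~\ref{sec:quench} treats quenches and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

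\section{Differential problems and their relaxations}
\label{sec:def}
We work with polynomials in a central Hermitian variable $t$ and non-commuting Hermitian variables $x=(x_1,\ldots,x_M)$ and $y$. The tuple $y$ includes two tuples $x^0,x^1$, which stand for the boundary values of $x$. Polynomials in $y$ alone are called \emph{static}. Given polynomials $g_i$ and finitely many Hermitian polynomials $f,p_l,q_j$, the DNPO problem is
\begin{equation}
\mathbf P:\qquad
\begin{array}{rl}
p^\star:=\inf&\int_0^1\psi\big(f(t,X(t),Y)\big)\,dt\\[3pt]
\text{such that}&p_l(t,X(t),Y)\ge0\quad\text{for all } l \text{ and } t\in[0,1],\\[3pt]
&\int_0^1\psi\big(q_j(t,X(t),Y)\big)\,dt\ge0\quad\text{for all } j,\\[3pt]
&X_i'(t)=g_i(t,X(t),Y),\quad X(0)=X^0,\quad X(1)=X^1.
\end{array}
\end{equation}
The infimum runs over Hilbert spaces, states $\psi$ and bounded Hermitian operators. We assume that $\mathbf P$ is feasible. Equalities are written as pairs of inequalities.

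Let $\D$ be the derivation with $\D t=1$, $\D y_j=0$ and $\D x_i=g_i$. For $a=0,1$ put $h|_a:=h(a,x^a,y)$. The relaxation $\mathbf Q$ of \cite{AGN} optimizes over a state $\omega$ and bounded Hermitian operators $\tilde T,\tilde X,\tilde Y$, where $0\le\tilde T\le1$ commutes with the others. Write $\tilde h:=h(\tilde T,\tilde X,\tilde Y)$ and $\omega(h):=\omega(\tilde h)$. The value $q^\star$ of $\mathbf Q$ is the infimum of $\omega(f)$ subject to $\tilde p_l\ge0$, $\omega(q_j)\ge0$ and
\begin{equation}
\omega(\D h)=\omega(h|_1)-\omega(h|_0)
\label{eq:test}
\end{equation}
for every polynomial $h$. We call $h$ a \emph{test}.

Level $k$ of the SDP hierarchy, with value $q^k$, minimizes $\omega(f)$ over linear functionals on polynomials of degree at most $2k$. It requires $\omega(1)=1$, $\omega(q_j)\ge0$, eq.~\eqref{eq:test}, and $\omega(u^\dagger pu)\ge0$ for $p\in\{1,t-t^2\}\cup\{p_l\}_l$, whenever all the polynomials involved have degree at most $2k$.

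\emph{We assume the Archimedean condition throughout.} After rescaling $x$ and $y$, which changes none of these values, it reads as follows. There is $k_0\ge1$ such that, for each variable $z$, the polynomial $1-z^2$ is a sum of terms $u^\dagger pu$ as above, each of degree at most $2k_0$. Feasible operators are then contractions.

Let $|h|$ be the sum of the moduli of the coefficients of $h$. Choose
\begin{equation}
r\ge\max_i(2,\deg g_i),\qquad L\ge\max_i(1,|g_i|),\qquad \Lambda:=2L(r-1),
\end{equation}
and let $s\ge1$ bound the degrees of $f,p_l,q_j$. We have $|\D h|\le L\deg(h)|h|$, and $\D$ raises degrees by at most $r-1$. Since $s(s+1)\cdots(s+j-1)\le2^{s+j}j!$, every $h$ of degree at most $s$ satisfies
\begin{equation}
\deg\D^jh\le s+j(r-1),\qquad |\D^jh|\le2^s|h|\,\Lambda^jj!.
\label{eq:growth}
\end{equation}

\section{Error bounds for the relaxations of DNPO problems}
\label{sec:results}

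\subsection{Quadratic tests}
For $d\in\mathbb N\cup\{\infty\}$, let $\mathbf Q_d$ be problem $\mathbf Q$ with eq.~\eqref{eq:test} imposed only for
\begin{equation}
h=t^a\,\mu(y)\,x_i^b\,\nu(y),\qquad a\le d,\quad b\le2,\quad \mu,\nu\text{ static monomials}.
\label{eq:quad}
\end{equation}
Its value satisfies $q_d^\star\le q^\star\le p^\star$.

\begin{theorem}
\label{th:main}
It holds that $q^\star_\infty=p^\star$.

Moreover, let the $g_i$ be Hermitian. There are $C,c,d_0>0$, depending only on $r,L,s$, with the following property. For $d\ge d_0$, each feasible point of $\mathbf Q_d$ yields a Hilbert space, a state $\psi$, Hermitian contractions $Y$ and an exact solution of $X'=g(t,X,Y)$, $X(0)=X^0$, on $[0,1]$, such that:
\begin{enumerate}
\item[(i)] $\|X_i(1)-X^1_i\|\le Ce^{-cd}$ for all $i$;
\item[(ii)] $\big|\omega(h)-\int_0^1\psi(h(t,X(t),Y))\,dt\big|\le C|h|e^{-cd}$ whenever $\deg h\le s$, in particular for $h=f,q_j$;
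\item[(iii)] $p_l(t,X(t),Y)\ge-C|p_l|\,d^{-2}$ for all $l$ and all $t\in[0,1]$.
\end{enumerate}
All static constraints hold exactly.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

The first assertion contains the equality $q^\star=p^\star$ of \cite[Theorem 1]{AGN}. As noted in \cite{AGN}, the convergence theorem for Archimedean NPO problems \cite[Theorem 1]{PNA} allows countably many state constraints. Hence the SDP hierarchy stays complete if one deletes every test not of the form \eqref{eq:quad}.

\subsection{Finite levels of the hierarchy}
In \eqref{eq:quad} the static degree is unrestricted. We now truncate all degrees and consider the original hierarchy $(q^k)_k$. Put
\begin{equation}
\alpha:=e^{-14\Lambda},\qquad \eps_m:=48\Lambda\,\alpha^{-1}e^{-\alpha m/2},\qquad \phi(\zeta):=-\frac{\log(1-\zeta)}{14\Lambda}.
\end{equation}
Let $c_{j,m}$ be the degree-$m$ Taylor polynomial of $\phi^j$ at $0$, evaluated at $1-\alpha$. Since $\phi$ has non-negative Taylor coefficients and $\phi(1-\alpha)=1$, we have $0\le c_{j,m}\le1$. For $\tau\in[0,1]$ define the static polynomial
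\begin{equation}
(\mathcal S_mh)(\tau):=\sum_{j=0}^mc_{j,m}\frac{\tau^j}{j!}\,(\D^jh)|_0 .
\end{equation}

\begin{theorem}
\label{th:level}
Let $\omega$ satisfy the constraints of level $k$, except possibly $\omega(q_j)\ge0$. Let $\deg h\le s$, and let $\mu,\nu$ be static of degree at most $e$. Suppose that $m\ge0$ and $2\Lambda(m+3)+s+e+k_0\le k$. Put $A:=2^s|h|\sqrt{\omega(\mu^\dagger\mu)\,\omega(\nu^\dagger\nu)}$. Then
\begin{align}
\big|\omega(\mu^\dagger h|_1\nu)-\omega\big(\mu^\dagger(\mathcal S_mh)(1)\,\nu\big)\big|&\le A\eps_m,\\
\Big|\omega\big(\mu^\dagger P(t)h\,\nu\big)-\int_0^1P(\tau)\,\omega\big(\mu^\dagger(\mathcal S_mh)(\tau)\,\nu\big)\,d\tau\Big|&\le A\eps_m\int_0^1|P|
\end{align}
for every univariate polynomial $P$ of degree at most $\Lambda m$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:level}. One can take $m$ proportional to $k$, and the number of variables does not appear in the bound.

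\subsection{Initial value problems}
To bound $p^\star-q^k$ we need information about the static problem. Let $y^\circ$ denote the variables $y$ other than $x^1$. A constraint is \emph{initial} if it only involves $y^\circ$.

\begin{definition}
\label{def:ivp}
$\mathbf P$ is an \textbf{initial value problem} if:
\begin{enumerate}
\item[(a)] $g$ does not involve $x^1$, and each $h\in\{f\}\cup\{q_j\}_j$ has the form $h_{\rm run}(t,x,y^\circ)+h_{\rm end}(x^1,y^\circ)$;
\item[(b)] for all bounded $Y^\circ$ satisfying the initial operator constraints, the differential equation has a Hermitian solution on $[0,1]$ which, with $X^1:=X(1)$, satisfies all the operator constraints.
\end{enumerate}
Its initial data are \textbf{tame} if there is $k_1\ge k_0$ such that the following holds for all $k\ge k_1$. Any normalized functional that satisfies the level-$k$ positivity conditions of the initial operator constraints agrees, on polynomials in $y^\circ$ of degree at most $k-k_1$, with a state evaluated on bounded operators satisfying those constraints.
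\end{definition}

\begin{prop}
\label{prop:tame}
Suppose that $y^\circ$ splits into blocks and that each initial operator constraint involves one block. The initial data are tame if each block is either a single variable confined to an interval by two linear constraints or one quadratic constraint, or a tuple whose constraints are equalities presenting a finite-dimensional $C^*$-algebra.
\end{prop}

This covers any family of bounded Hamiltonians, projective measurements, dichotomic observables and matrix algebras with no relations between the blocks. The Hilbert space is not assumed to be finite-dimensional.

For $h$ as in (a), let $h_m$ be the Hermitian part of $\int_0^1(\mathcal S_mh_{\rm run})(\tau)\,d\tau+\big(\mathcal S_mh_{\rm end}(x,y^\circ)\big)(1)$. It is a polynomial in $y^\circ$ of degree at most $s+m(r-1)$.

\begin{theorem}
\label{th:rate}
Let $\mathbf P$ be an initial value problem, let $k_1\ge k_0$, and suppose that $m:=\lfloor(k-k_1-s)/(2\Lambda)\rfloor-3\ge0$.
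\begin{enumerate}
\item[(i)] Suppose that all state constraints are initial. Let $\Gamma_k$ be the gap at level $k$ of the ordinary NPO problem of minimizing $f_m$ under the initial constraints. Then $p^\star-q^k\le\Gamma_k+2^{s+1}|f|\eps_m$.
\item[(ii)] Suppose that the initial data are tame with constant $k_1$, and that some feasible point satisfies all non-initial state constraints with margin $\gamma>0$ (take $\gamma=\infty$ if there are none). Then
\begin{equation}
0\le p^\star-q^k\le2^{s+1}|f|\Big(1+\frac{2\max_j|q_j|}{\gamma}\Big)\eps_m=O\big(e^{-\alpha k/(4\Lambda)}\big).
\label{eq:rate}
\end{equation}
\end{enumerate}
\end{theorem}
\noindent Proposition~\ref{prop:tame} and Theorem~\ref{th:rate} are proved in Appendix~\ref{app:rate}, together with the next remark.

\begin{remark}
\label{rem:linear}
Suppose that $g$ does not involve $t$ and has degree at most one in $x$. Then Theorem~\ref{th:rate} holds with $c_{j,m}$ replaced by $1$ and $\eps_m$ by $(sL)^{m+1}/m!$, so the error in \eqref{eq:rate} is $e^{-\Omega(k\log k)}$.
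\end{remark}

The remark applies to the operator exponential example of \cite{AGN}, and to their rotation boxes once the relations of the spin matrix algebra are added to the constraints. It also applies to their extrapolation problem when the data carry error bars that some trajectory fits strictly.

\section{Tests of optimality}
\label{sec:examples}
In the three examples $M=1$, $y=(x^0,x^1)$, and we include the constraints $1-z^2\ge0$ for $z=x,x^0,x^1$. The feasible points that we construct for the relaxations consist of commuting random variables.

\subsection{Linear tests are not enough}
Take $g=x^2$, $f=-x^1$ and the constraint $x^0=0$. Then $p^\star=0$. Let $t$ be uniform, let $x=\pm1$ have conditional mean $t$, and put $x^0=0$, $x^1=1$. Then $\omega(\D(t^ax))=\int_0^1(a+1)t^a\,dt=1$, as eq.~\eqref{eq:test} requires. All tests \eqref{eq:quad} with $b\le1$ are thus satisfied, yet $\omega(f)=-1$.

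\subsection{Active operator constraints cost $d^{-2}$}
We use Bruns's inequalities \cite[Theorem 6.21.2]{Szego}: the zeros $\cos\theta_\nu$ of the Legendre polynomial of degree $N$ satisfy
\begin{equation}
\frac{2\nu-1}{2N+1}\pi\le\theta_\nu\le\frac{2\nu}{2N+1}\pi,\qquad \nu=1,\ldots,N.
\label{eq:bruns}
\end{equation}
Take $g=0$, $f=x^0$ and the constraint $x+(2t-1)^2\ge0$, so that $p^\star=0$. Let $N$ be the least even integer with $2N\ge d$, and distribute $t$ according to the $N$-point Gauss--Legendre rule on $[0,1]$. By \eqref{eq:bruns}, $|2t-1|\ge\sin\frac{\pi}{4N+2}\ge\frac1{2N+1}$. The constants $x=x^0=x^1=-(2N+1)^{-2}$ therefore satisfy the operator constraints. They also pass every test of degree at most $2N$ in $t$. Hence
\begin{equation}
q_d^\star\le-(d+5)^{-2},\qquad q^k\le-(2k+5)^{-2}.
\end{equation}
The order $d^{-2}$ in Theorem~\ref{th:main} is thus optimal, and condition (b) cannot be dropped from Theorem~\ref{th:rate}. Zeros of orthogonal polynomials play a similar role in \cite{dKL}.

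\subsection{A lower bound for initial value problems}
\begin{prop}
\label{prop:lower}
For $\lambda\ge1$ let $\theta(t):=64\lambda\,t(1-t)(1-2t)^2$, $g:=-\theta'(t)(1-x^2)$ and $f:=(2t-1)x$. This is an initial value problem with tame data, $r=5$ and $L=6528\lambda$. For all $k\ge1$,
\begin{equation}
p^\star-q^k\ge\frac{1}{8k+4}\exp\big(-6e^{-3\lambda}k\big).
\end{equation}
\end{prop}
\begin{proof}
The scalar solution starting at $w\in[-1,1]$ is $\Phi(t,w)=(w-\tanh\theta)/(1-w\tanh\theta)\in[-1,1]$, and the operator solution is $\Phi(t,X^0)$. Since $\theta(1-t)=\theta(t)$, the objective vanishes on every trajectory, so $p^\star=0$.

Put $b:=\tanh(\theta/2)$ and $w=\operatorname{Re}z$ with $|z|=1$. Then
\[
\Phi=\operatorname{Re}\frac{z-b}{1-bz}=-b+(1-b^2)\sum_{j\ge1}b^{j-1}\operatorname{Re}z^j .
\]
Let $n:=2k+1$, and let $\nu_\pm$ be the law of $w$ when $z$ is uniform on the roots of $z^n=\pm1$. These two laws have the same moments up to degree $2k$, whereas
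\[
\int\Phi\,d(\nu_+-\nu_-)=\frac{2(1-b^2)b^{n-1}}{1-b^{2n}}\ge\frac2n\,b^{2k}.
\]
Let $t$ be uniform. Draw $w$ from $\nu_+$ if $t<1/2$ and from $\nu_-$ otherwise, and set $x=\Phi(t,w)$, $x^0=x^1=w$. All operator constraints hold. For $\deg h\le2k$, integrate $\D h$ over each half of $[0,1]$. Because $\Phi(t,w)=w$ at $t=0,\frac12,1$, every boundary term is a polynomial in $w$ of degree at most $2k$. Its average is the same under $\nu_+$ and $\nu_-$, so eq.~\eqref{eq:test} holds.

Finally, substitute $u=4t(1-t)$, so that $\theta=16\lambda u(1-u)\ge3\lambda$ for $u\in[\frac14,\frac34]$. This gives
\[
-\omega(f)\ge\frac2n\int_0^{1/2}(1-2t)\,b^{2k}\,dt=\frac1{2n}\int_0^1b^{2k}\,du\ge\frac1{4n}\tanh^{2k}\frac{3\lambda}2 .
\]
It remains to use $\tanh(3\lambda/2)\ge\exp(-3e^{-3\lambda})$.
\end{proof}
For fixed $r\ge5$ and large $L$, the worst-case exponential decay rate under the hypotheses of Theorem~\ref{th:rate}(ii) is therefore $e^{-\Theta(L)}$.

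\section{Application: error bounds for quenches}
\label{sec:quench}
Let $H$ be a real combination of one- and two-qubit Pauli strings. Let $E$ bound, at every site, the sum of the moduli of the coefficients of the terms acting on that site. Let $f$ be a combination of Pauli strings supported in a set of $s$ sites that is connected in the interaction graph. Here $|f|$ refers to the Pauli basis. We wish to bound $\psi(e^{iH\tau}fe^{-iH\tau})$ for $\tau\ge0$.

For this task \cite[Section V]{AGN} uses a smaller hierarchy. Let $\mathbb M$ be the set of Pauli strings of weight at most $k_\sigma$ and diameter less than $k_\sigma$. The unknowns are three normalized functionals $b_0,b_1,\omega$. The moment matrices of $b_0$ and $b_1$, indexed by $\mathbb M$, are positive semidefinite. So is that of $\omega$, indexed by $t^ao$ with $a\le k_t$ and $o\in\mathbb M$. With $\D o:=i\tau[H,o]$, one imposes
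\begin{equation}
\omega\big(at^{a-1}o+t^a\D o\big)=b_1(o)-\delta_{a0}\,b_0(o)
\label{eq:spintest}
\end{equation}
whenever both sides are defined. Further constraints on $b_0$ describe the initial state. For a translation-invariant infinite chain with nearest-neighbor interactions, the strings lie in a finite window and the functionals agree on translates.

\begin{theorem}
\label{th:quench}
Define $\eps_m$ with $\Lambda:=\max(2,4\tau E)$. Let $k_\sigma\ge s+m+3$ and $k_t\ge2\Lambda(m+3)$. For the infinite chain, let $\psi$ be translation invariant and let the window have at least $s+2m+6$ sites. If a feasible triple satisfies $|b_0(o)-\psi(o)|\le\eta$ for all $o\in\mathbb M$, then
\begin{equation}
\big|b_1(f)-\psi(e^{iH\tau}fe^{-iH\tau})\big|\le2^{s+1}|f|\,(\eps_m+\Lambda^m\eta).
\end{equation}
If $\psi$ is a computational basis state, specified by the constraints $b_0(\sigma_3^{(j)})=\pm1$, then every feasible triple has $\eta=0$.
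\end{theorem}
\noindent The proof is in Appendix~\ref{app:quench}.

All the numerical quenches of \cite{AGN} start from computational basis states. For these, the upper and lower SDP bounds approach each other exponentially fast in the level, at any fixed time and uniformly in the number of spins. This is an asymptotic counterpart of the size independence conjectured there for level two. A classical algorithm with this type of scaling was known for product states \cite{WA}; the theorem shows that the SDP bounds achieve it too.

\section{Conclusion}
\label{sec:conclusion}
Quadratic tests make the relaxation of any Archimedean DNPO problem exact, and the error caused by the dynamics can be bounded at finite order. For tame initial value problems the SDP hierarchy converges exponentially, with a worst-case rate that is exponentially small in the size of the vector field.

We have not optimized the constants, and they are too large to explain the accuracy observed at the lowest levels. Proposition~\ref{prop:lower} does not concern spin lattices, where locality may give a much better dependence on $\tau$. Unbounded operators \cite{LMN} and controls \cite{NB} are not covered by our results.

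\begin{thebibliography}{99}
\bibitem{PNA} S. Pironio, M. Navascu\'es and A. Ac\'in, SIAM J. Optim. \textbf{20}, 2157 (2010).
\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur and E. Tr\'elat, SIAM J. Control Optim. \textbf{47}, 1643 (2008).
\bibitem{AGN} M. Ara\'ujo, A. J. P. Garner and M. Navascu\'es, \emph{Non-commutative optimization problems with differential constraints}, arXiv:2408.02572.
\bibitem{LMN} S. Lawrence, B. McPeak and D. Neill, \emph{Bootstrapping time-evolution in quantum mechanics}, arXiv:2412.08721.
\bibitem{NB} Y. Naceur and L. Balada Gaggioli, \emph{Reachability and optimal-time certificates for quantum control}, arXiv:2606.24645.
\bibitem{KHJ} M. Korda, D. Henrion and C. N. Jones, \emph{Convergence rates of moment-sum-of-squares hierarchies for optimal control problems}, arXiv:1609.02762.
\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev, \emph{Convergence rates for the moment-SoS hierarchy}, arXiv:2402.00436.
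\bibitem{KLM} I. Klep, N. Leijenhorst and V. Magron, \emph{Quantitative semidefinite certificates for ground-state energies of Pauli Hamiltonians}, arXiv:2605.29959.
\bibitem{ABRB} A. Almasi, D. Bug\'ar, C. Rouz\'e and P. Brown, \emph{Convergence rates of Sum-of-Hermitian-Squares hierarchies for the Pauli algebra}, arXiv:2606.04940.
\bibitem{Lin} J. Lin, $\mathrm{MIP}^{\rm co}=\mathrm{coRE}$, preprint (2025).
\bibitem{Dafermos} C. M. Dafermos, Arch. Rational Mech. Anal. \textbf{70}, 167 (1979).
\bibitem{BDS} Y. Brenier, C. De Lellis and L. Sz\'ekelyhidi, Commun. Math. Phys. \textbf{305}, 351 (2011).
\bibitem{CHMS} S. P. Chhatoi, D. Henrion, S. Marx and N. Seguin, \emph{Optimizing quasi-dissipative evolution equations with the moment-SOS hierarchy}, arXiv:2412.07361.
\bibitem{Lebarbe} C. Lebarb\'e, \'E. Flayac, M. Fourni\'e, D. Henrion and M. Korda, \emph{Concentration of measure-valued solutions for semilinear parabolic equations}, arXiv:2605.23678.
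\bibitem{WA} D. S. Wild and \'A. M. Alhambra, \emph{Classical simulation of short-time quantum dynamics}, PRX Quantum \textbf{4}, 020340 (2023).
\bibitem{Barvinok} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions} (Springer, 2016).
\bibitem{Zhu} M. Zhu et al., \emph{Fixing divergence in Carleman linearization via analytical continuation}, arXiv:2607.05873.
\bibitem{Dynkin} E. M. Dyn'kin, \emph{The pseudoanalytic extension}, J. Anal. Math. \textbf{60}, 45 (1993).
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. (AMS, 1975).
\bibitem{dKL} E. de Klerk and M. Laurent, Math. Oper. Res. \textbf{45}, 86 (2020).
\bibitem{HKM} J. W. Helton, I. Klep and S. McCullough, Adv. Math. \textbf{231}, 516 (2012).
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{th:main}}
\label{app:main}
Until the last paragraph the $g_i$ are Hermitian and $d$ is finite and large. The letters $C,c$ denote positive constants that depend only on $r,L,s$. The plan is as follows.
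\begin{itemize}
\item We restrict $\tilde Y$ to the subspace that it generates from the state.
\item We show that $\tilde X$ is close to any polynomial trajectory on this subspace that nearly solves the equation.
\item We use this once to prove that the true solution exists on $[0,1]$, and once more to obtain (i) and (ii).
\item We localize in time to obtain (iii).
\end{itemize}

\subsection{The static subspace}
By the GNS construction we may take $\omega$ to be the state of a unit vector $\xi\in\tilde\Hi$. Let $\Hi$ be the closure of $\{\mu(\tilde Y)\xi:\mu\text{ static}\}$ and let $J:\Hi\to\tilde\Hi$ be the inclusion. Let $Y$ be the restriction of $\tilde Y$ to $\Hi$ and let $\psi$ be the state of $\xi$. The static constraints hold exactly. Since $\mu,\nu$ in \eqref{eq:quad} are arbitrary, the tests amount to the operator identities
\begin{equation}
J^\dagger\,\widetilde{\D h}\,J=h|_1(Y)-h|_0(Y),\qquad h=t^ax_i^b,\quad a\le d,\quad b\le2.
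\label{eq:op}
\end{equation}
For $b=0$ they give
\begin{equation}
J^\dagger P(\tilde T)J=\int_0^1P(t)\,dt,\qquad \deg P<d.
\label{eq:unif}
\end{equation}

Let $\B$ be the Banach algebra $C^1([0,1],B(\Hi))$ with $\|F\|_\B:=\sup\|F\|+\sup\|F'\|$. For a bounded map $A:\Hi\to\tilde\Hi$ and $F\in\B$, define the strong integral
\begin{equation}
A\star F:=AF(0)+\int_0^1\chi_{(u,1]}(\tilde T)\,A\,F'(u)\,du,
\label{eq:star}
\end{equation}
where $\chi$ denotes an indicator function. Then $\|A\star F\|\le\|A\|\|F\|_\B$, and $G(A\star F)=(GA)\star F$ if $G$ commutes with $\tilde T$. For a polynomial $F=\sum_at^aF_a$ we have $A\star F=\sum_a\tilde T^aAF_a$. Polynomials are dense in $\B$, so $(A\star F)\star F_2=A\star(FF_2)$ in general.

Put $n:=\lfloor d/3\rfloor$. For $0\le j<n$ let
\[
\beta_j(t):=n\binom{n-1}{j}t^j(1-t)^{n-1-j},\qquad t_j:=\frac{j+1}{n+1},\qquad \|A\|_j:=\|\beta_j(\tilde T)^{1/2}A\|.
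\]
Each $\beta_j$ is a probability density with mean $t_j$ and variance at most $1/n$, and $\sum_j\beta_j=n$. With \eqref{eq:unif} we obtain
\begin{equation}
\|J\|_j=1,\quad \|(\tilde T-t_j)J\|_j\le n^{-1/2},\quad \|A\|\le\max_j\|A\|_j,\quad \|A\star F\|_j\le\|A\|_j\|F\|_\B.
\label{eq:semi}
\end{equation}
Left multiplication by $\tilde T$, $\tilde X_i$ or $\tilde Y_i$ does not increase $\|\cdot\|_j$.

Now let $S\in\B^M$ satisfy $\|S_i\|_\B\le K$, with $K\ge2$, and write $h(S):=h(t,S(t),Y)$. For a word $w=z_1\cdots z_l$, telescoping gives
\[
\tilde wJ-J\star w(S)=\sum_{a=1}^l\tilde z_1\cdots\tilde z_{a-1}\Big(\big(\tilde z_aJ-J\star z_a(S)\big)\star(z_{a+1}\cdots z_l)(S)\Big).
\]
The terms where $z_a$ is $t$ or a static variable vanish. With $Z_i:=\tilde X_iJ-J\star S_i$, it follows that
\begin{equation}
\|\tilde hJ-J\star h(S)\|_j\le lK^l|h|\max_i\|Z_i\|_j\qquad\text{if }\deg h\le l.
\label{eq:lip}
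\end{equation}

\subsection{A comparison lemma}
\begin{lemma}
\label{lem:comp}
Let the $S_i$ be polynomials of degree at most $n$ with Hermitian coefficients in $B(\Hi)$, such that $S(0)=X^0$ and $\|S_i\|_\B\le K$. Put
\[
R_i:=S_i'-g_i(S),\qquad e_j:=\max_i\|Z_i\|_j,\qquad \rho_j:=\max_{i,\,l\le j}\|J\star R_i\|_l .
\]
There is $C_K$, depending only on $K,r,L$, such that for $n\ge C_K$
\[
e_j\le C_K\rho_j\quad(0\le j<n),\qquad \|X^1_i-S_i(1)\|\le C_K\rho_{n-1}.
\]
\end{lemma}
\begin{proof}
Let $W_i:=\tilde g_iJ-J\star S_i'$. By \eqref{eq:lip}, $\|W_i\|_j\le K_1e_j+\rho_j$ with $K_1:=rK^rL$. Let $P$ be a real polynomial of degree at most $n$, and write $S_i=\sum_at^aS_{ia}$. Then
\[
Z_i^\dagger P(\tilde T)Z_i=J^\dagger P(\tilde T)\tilde X_i^2J-\sum_a\big(J^\dagger P(\tilde T)\tilde T^a\tilde X_iJS_{ia}+\text{h.c.}\big)+\sum_{a,a'}S_{ia}J^\dagger P(\tilde T)\tilde T^{a+a'}JS_{ia'}.
\]
Each polynomial between $J^\dagger$ and $J$ is a combination of the tests in \eqref{eq:op}, because $3n\le d$. Replace each of them by its image under $\D$. Evaluating the resulting sum once with the Leibniz rule and once with \eqref{eq:op} gives
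\begin{equation}
Z_i^\dagger P'(\tilde T)Z_i+Z_i^\dagger P(\tilde T)W_i+W_i^\dagger P(\tilde T)Z_i=P(1)\big(X_i^1-S_i(1)\big)^2.
\label{eq:energy}
\end{equation}
There is no term at $t=0$, since $S(0)=X^0$.

For $0\le j<n$ take $P=\binom njt^j(1-t)^{n-j}$. With $\beta_{-1}:=0$ and $e_{-1}:=0$ we have $P(1)=0$, $P'=\beta_{j-1}-\beta_j$ and $P=(t\beta_{j-1}+(1-t)\beta_j)/n$. Taking norms in \eqref{eq:energy} yields
\[
e_j^2\le e_{j-1}^2+\frac2n\sum_{l=j-1}^je_l(K_1e_l+\rho_j)\le e_{j-1}^2+\frac{K_2}n\big(e_{j-1}^2+e_j^2\big)+\frac2n\rho_j^2,
\]
where $K_2:=2K_1+1$. For $n\ge2K_2$ this implies $e_j^2\le(1+4K_2/n)e_{j-1}^2+4\rho_j^2/n$. As $\rho_j$ is non-decreasing, $e_j^2\le4e^{4K_2}\rho_j^2$. Finally, $P=1$ gives $\|X_i^1-S_i(1)\|^2\le2\|Z_i\|\|W_i\|$, and the last claim follows from \eqref{eq:semi}.
\end{proof}

\subsection{The solution exists on the whole interval}
Let $X(t)$ be the maximal solution of $X'=g(t,X,Y)$, $X(0)=X^0$, in the Banach space of Hermitian tuples on $\Hi$. We claim that it exists on $[0,1]$ with $\max_i\|X_i(t)\|<2$. Otherwise there is a first time $t_*\le1$ with $\max_i\|X_i(t_*)\|=2$, and $t_*\ge2^{-r}/L$.

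Let $\bar S$ equal $X$ on $[0,t_*]$, and continue it to $[0,1]$ by its cubic Taylor polynomial at $t_*$. Its $C^3$ norm is at most $C$. Let $S$ have the same value and derivative as $\bar S$ at $0$, and let $S''$ be the Bernstein polynomial of degree $n-2$ of the Lipschitz function $\bar S''$. Then $S-\bar S$ has $C^2$ norm at most $Cn^{-1/2}$. Hence $\|R_i-\bar R_i\|_\B\le Cn^{-1/2}$, where $\bar R:=\bar S'-g(\bar S)$.

The function $\bar R$ vanishes on $[0,t_*]$ and its derivative is bounded by $C$. For $t_l\le t_*<u$, eq.~\eqref{eq:semi} gives
\[
\|\chi_{(u,1]}(\tilde T)J\|_l\le\min\Big(1,\frac{n^{-1/2}}{u-t_*}\Big)\le\frac{n^{-1/4}}{\sqrt{u-t_*}}.
\]
By \eqref{eq:star}, $\|J\star\bar R_i\|_l\le Cn^{-1/4}$. Let $j$ be the largest index with $t_j\le t_*$; it exists for large $n$. Lemma~\ref{lem:comp} gives $e_j\le Cn^{-1/4}$.

Write $S_i(t)-S_i(t_j)=(t-t_j)F(t)$. The $C^2$ bound on $S$ gives $\|F\|_\B\le C$. Using \eqref{eq:unif} and \eqref{eq:semi},
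\[
\|S_i(t_j)\|=\|JS_i(t_j)\|_j\le\|\tilde X_iJ\|_j+e_j+\big\|\big((\tilde T-t_j)J\big)\star F\big\|_j\le1+Cn^{-1/4}.
\]
Since $t_*-t_j\le1/n$, we get $\|X_i(t_*)\|\le1+Cn^{-1/4}$ for all $i$. For $d\ge d_0$ this is a contradiction.

\subsection{Proof of (i) and (ii)}
Let $\deg h\le s$. The $j$th derivative of $h(X)$ is $(\D^jh)(X)$. By \eqref{eq:growth} its norm is at most $4^s|h|(2^{r-1}\Lambda)^jj!$. So $h(X)$ extends holomorphically to a fixed neighborhood of $[0,1]$, with bound $C|h|$. Its Chebyshev series, truncated at degree $n$, therefore approximates it within $C|h|e^{-cd}$ in $C^2$ norm.

Let $S_i$ be this truncation for $h=x_i$, shifted by a constant so that $S(0)=X^0$. Then $\|S_i-X_i\|_\B$ and $\|R_i\|_\B$ are at most $Ce^{-cd}$. Lemma~\ref{lem:comp} gives (i), and also $\|\tilde X_iJ-J\star X_i\|_j\le Ce^{-cd}$ for all $j$. Applying \eqref{eq:lip} with $X$ in place of $S$, we get $\|\tilde hJ-J\star h(X)\|\le C|h|e^{-cd}$. Now replace $h(X)$ by its truncation, multiply on the left by $J^\dagger P(\tilde T)$ and use \eqref{eq:unif}. For $\deg P\le d/2$ this gives
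\begin{equation}
\Big\|J^\dagger P(\tilde T)\tilde hJ-\int_0^1P(t)\,h(t,X(t),Y)\,dt\Big\|\le C|h|\,\|P\|_\infty\,e^{-cd}.
\label{eq:key}
\end{equation}
The case $P=1$ implies (ii).

\subsection{Proof of (iii)}
Fix $t_0\in[0,1]$. We construct a polynomial probability density concentrated near $t_0$. Let $\mathsf L$ be the Legendre polynomial of degree $N:=\lfloor d/4\rfloor$, and let $\lambda$ be its largest zero. By \eqref{eq:bruns}, $1-\lambda\le Cd^{-2}$. Let $\kappa(v)$ be the multiple of $(\mathsf L(v)/(v-\lambda))^2$ with average one on $[-1,1]$. By orthogonality, $v\kappa(v)$ has average $\lambda$.

Choose a unit vector $\mathbf e\in\mathbb R^3$ with first coordinate $2t_0-1$. Let $U$ have density $\kappa(\mathbf e\cdot U)$ with respect to the uniform law on the unit sphere. Under the uniform law, each coordinate is uniform on $[-1,1]$. Hence $\mathbb EU=\lambda\mathbf e$ and $\mathbb E|U-\mathbf e|^2=2(1-\lambda)$.

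The density $P$ of $(1+U_1)/2$ is the average of $\kappa(\mathbf e\cdot U)$ over the circle $U_1=2t-1$. Odd powers of $\sqrt{1-U_1^2}$ drop out of this average, so $P$ is a polynomial of degree at most $2N-2$. It is non-negative on $[0,1]$, and
\[
\int_0^1P=1,\qquad \Big|\int_0^1(t-t_0)P\Big|+\int_0^1(t-t_0)^2P\le Cd^{-2}.
\]
Expanding $P$ in Legendre polynomials, which are bounded by one, gives $\|P\|_\infty\le\sum_{i\le 2N-2}(2i+1)\le d^2$.

For a unit vector $v\in\Hi$ let $\varphi(t):=\langle v,p_l(t,X(t),Y)v\rangle$. Since $P(\tilde T)\tilde p_l\ge0$, eq.~\eqref{eq:key} gives $\int P\varphi\ge-C|p_l|d^2e^{-cd}$. Taylor's formula gives $\int P\varphi\le\varphi(t_0)+C|p_l|d^{-2}$. Together these prove (iii).

\subsection{The case $d=\infty$}
The objects $\Hi,\psi,Y,X$ do not depend on $d$. For a feasible point of $\mathbf Q_\infty$ all the errors therefore vanish. We obtain a feasible point of $\mathbf P$ with the same objective value, so $q^\star_\infty=p^\star$.

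If $g$ is not Hermitian, take adjoints in \eqref{eq:op}. The point is then feasible for $g^\dagger$ too, and hence for $(g+g^\dagger)/2$, to which we apply the above with $s\ge r$. Subtracting the identities with $b=1$ shows that $J^\dagger P(\tilde T)(\tilde g_i-\tilde g_i^\dagger)J=0$ for all $P$. By \eqref{eq:key}, $g-g^\dagger$ vanishes along the trajectory, which thus solves the original equation. \qed

\section{Proof of Theorem \ref{th:level}}
\label{app:level}
The theorem reduces to a statement in one variable. Below, $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

\begin{lemma}
\label{lem:scalar}
Let $\Lambda\ge2$, $m\ge0$ and $n:=m+3$. Let $\ell_0,\ldots,\ell_n$ be linear functionals on univariate polynomials of degree at most $2\Lambda n$, with $|\ell_j(P)|\le A\Lambda^jj!\,\|P\|_2$. Suppose that there are numbers $a_j^0,a_j^1$ with
\begin{equation}
\ell_j(P')+\ell_{j+1}(P)=P(1)a^1_j-P(0)a^0_j,\qquad j<n.
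\label{eq:chain}
\end{equation}
Put $\sigma(t):=\sum_{j\le m}c_{j,m}a^0_jt^j/j!$. Then $|a_0^1-\sigma(1)|\le A\eps_m$, and $|\ell_0(P)-\int_0^1P\sigma|\le A\eps_m\int_0^1|P|$ whenever $\deg P\le\Lambda n$.
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth representative.} Put $A_j:=A\Lambda^jj!$ and $d:=\lceil\Lambda n\rceil$, so that $d+n\le2\Lambda n$. Let $v_n$ be the polynomial of degree at most $d+n$ with $\int Pv_n=\ell_n(P)$ for $\deg P\le d+n$. Then $\|v_n\|_2\le A_n$. For $j<n$ define $v_j(t):=a^0_j+\int_0^tv_{j+1}$.

We claim that $\int Pv_j=\ell_j(P)$ for $\deg P\le d+j$. Let $Q(t):=-\int_t^1P$. By \eqref{eq:chain}, downward induction and integration by parts,
\[
\ell_j(P)=-Q(0)a^0_j-\ell_{j+1}(Q)=-Q(0)v_j(0)-\int Qv_j'=\int Pv_j .
\]
In particular, the projection of $v_j$ onto polynomials of degree at most $d$ has norm at most $A_j$. The orthonormal Legendre coefficients $\hat u_i$ of a polynomial $u$ satisfy $\sum_ii(i+1)|\hat u_i|^2=\int t(1-t)|u'|^2$. So the rest of $v_j$ has norm at most $\|v_{j+1}\|_2/(2d)$. Since $A_{j+1}\le dA_j$, a second downward induction gives $\|v_j\|_2\le2A_j$.

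Let $v:=v_0$. Then $v^{(j)}(0)=a^0_j$ for $j<n$, and $v(1)=a^0_0+\ell_1(1)=a^1_0$. From $\|u\|_\infty\le\|u\|_2+\|u'\|_2$ we get
\begin{equation}
\|v^{(j)}\|_\infty\le A'K^jj!\quad(j\le m+2),\qquad A':=4\Lambda A,\quad K:=2\Lambda.
\label{eq:der}
\end{equation}
It remains to show that \eqref{eq:der} implies $|v-\sigma|\le A\eps_m$ on $[0,1]$. Replacing $v(\cdot)$ by $v(t\,\cdot)$ preserves \eqref{eq:der}, so it is enough to treat the point $1$.

\emph{Step 2: an almost analytic extension.} Put $N:=m+1$. Continue $v|_{[0,1]}$ a distance $1/(2K)$ beyond each endpoint by its Taylor polynomial of degree $N+1$ there. The result is $C^{N+1}$ and satisfies $|v^{(j)}|\le2A'(2K)^jj!$ for $j\le N+1$, because $\sum_l\binom{j+l}{l}2^{-l}=2^{j+1}$. Define the $C^1$ function
\[
V(u+iw):=\sum_{j=0}^Nv^{(j)}(u)\frac{(iw)^j}{j!},\qquad\text{so that}\qquad \bar\partial V=\frac12v^{(N+1)}(u)\frac{(iw)^N}{N!}.
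\]
For $|w|\le1/(4K)$ we have $|V|\le4A'$ and $|\bar\partial V|\le2KA'(N+1)(2K|w|)^N$.

Let $\zeta_0:=1-\alpha$ and $\varrho:=1-\alpha/2$. On $|\zeta|\le\varrho$, the map $\phi=-\log(1-\zeta)/(7K)$ satisfies
\[
-\frac{\log2}{7K}\le\operatorname{Re}\phi\le1+\frac{\log2}{7K},\qquad |\operatorname{Im}\phi|\le\frac{\arcsin|\zeta|}{7K}\le\frac{|\zeta|}{4K},\qquad |\phi'|\le\frac{2}{7K\alpha}.
\]
Hence $U:=V\circ\phi$ is defined on this disc and $U(\zeta_0)=v(1)$. Using $N+1\le2^N$, we find
\begin{equation}
|U|\le4A',\qquad |\bar\partial U|\le A'|\zeta|^N/\alpha .
\label{eq:U}
\end{equation}
Near the origin, $V(z)=\sum_{j\le m}v^{(j)}(0)z^j/j!+O(|z|^N)$. So $U(\zeta)=\Pi(\zeta)+O(|\zeta|^N)$ for a holomorphic polynomial $\Pi$ of degree at most $m$. By the definition of $c_{j,m}$, $\Pi(\zeta_0)=\sigma(1)$.

\emph{Step 3: the Cauchy--Pompeiu formula.} Apply this formula to $U(\zeta)\zeta^{-N}$ at $\zeta_0$, on the annulus $\delta<|\zeta|<\varrho$. On the inner circle we may replace $U$ by $\Pi$, with error $O(\delta)$. The residues of $\Pi(\zeta)\zeta^{-N}/(\zeta-\zeta_0)$ sum to zero, so that circle contributes $\Pi(\zeta_0)\zeta_0^{-N}$ as $\delta\to0$. Therefore
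\[
\frac{v(1)-\sigma(1)}{\zeta_0^N}=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{U(\zeta)\,d\zeta}{\zeta^N(\zeta-\zeta_0)}-\frac1\pi\iint_{|\zeta|<\varrho}\frac{\bar\partial U(\zeta)\,d^2\zeta}{\zeta^N(\zeta-\zeta_0)} .
\]
By \eqref{eq:U}, the two terms have modulus at most $8A'\varrho^{-N}/\alpha$ and $4A'/\alpha$. Since $\zeta_0/\varrho\le1-\alpha/2$, we conclude that $|v(1)-\sigma(1)|\le12A'\alpha^{-1}e^{-\alpha m/2}=A\eps_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:level}]
Write $\|u\|_\omega^2:=\omega(u^\dagger u)$. The Archimedean condition gives $\|zu\|_\omega\le\|u\|_\omega$ for each variable $z$ and $\deg u\le k-k_0$. By \eqref{eq:growth}, for $j\le n:=m+3$,
\[
\|(\D^jh)\nu\|_\omega\le2^s|h|\Lambda^jj!\,\|\nu\|_\omega .
\]
Let $\deg P\le2\Lambda n$, and let $Q$ be a primitive of $|P|^2$. The test $Q(t)\mu^\dagger\mu$ has degree less than $2k$, and it gives $\|\bar P(t)\mu\|_\omega=\|P\|_2\|\mu\|_\omega$.

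By the Cauchy--Schwarz inequality, $\ell_j(P):=\omega(\mu^\dagger P(t)(\D^jh)\nu)$ obeys the bound in Lemma~\ref{lem:scalar}. For $j<n$, the tests $\mu^\dagger P(t)(\D^jh)\nu$ and their derivatives have degree at most $2k$. They give \eqref{eq:chain} with $a_j^i:=\omega(\mu^\dagger(\D^jh)|_i\,\nu)$. Then $\sigma(\tau)=\omega(\mu^\dagger(\mathcal S_mh)(\tau)\nu)$, and the lemma yields both claims.
\end{proof}

\section{Initial value problems}
\label{app:rate}
\begin{proof}[Proof of Proposition \ref{prop:tame}]
We use a truncated GNS construction, as in \cite{HKM}. Let $V_l$, for $l\le k$, be the space of classes $[u]$ of polynomials in $y^\circ$ of degree at most $l$, modulo the null vectors of $\|\cdot\|_\omega$. Multiplication by a variable $z$ is well defined on $V_{k-2}$, because $\|zu\|_\omega^2\le\|u\|_\omega\|z^2u\|_\omega$, and it is symmetric. Put $\Hi:=V_k\oplus\ell^2$ and $l:=k-k_1$, where $k_1\ge\max(3,k_0)$ is large enough in terms of the constraints. We represent each block on $\Hi$ so that its constraints hold and its variables act on $V_l$ by multiplication. The vector $[1]$ then reproduces $\omega$ up to degree $l$.

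For a variable $z$ confined to $[a,b]$, the positivity conditions give $a\|u\|_\omega^2\le\omega(u^\dagger zu)\le b\|u\|_\omega^2$ on $V_{k-2}$. Compress multiplication by $z$ to $V_{k-2}$, and extend it by the scalar $a$ on the orthogonal complement.

Now take a block that presents a finite-dimensional $C^*$-algebra $\mathcal A$, and let $p$ be one of its relations. Polarization gives $\omega(u^\dagger pu')=0$ for $\deg u,\deg u'\le k-\deg p$. Hence $[\mu p\nu u]=0$ whenever $2\deg(\mu p\nu)+\deg u\le k$. Choose a space $\mathcal E\ni1$ of polynomials in the block that maps bijectively onto $\mathcal A$. For each variable $z$ of the block and each $e\in\mathcal E$, the product $ze$ equals some $e'\in\mathcal E$ plus terms $\mu p\nu$ of bounded degree. For $k_1$ large, therefore, $[zeu]=[e'u]$ whenever $\deg u\le l$.

So the span $W\subseteq V_{k-2}$ of these vectors $[eu]$ contains $V_l$ and is invariant under the block. It is a quotient of a direct sum of copies of the left module $\mathcal A$, so the relations hold on $W$. On the infinite-dimensional space $W^\perp$ choose any unital $*$-representation of $\mathcal A$.
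\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
For $h\in\{f\}\cup\{q_j\}_j$, split the monomials so that $|h|=|h_{\rm run}|+|h_{\rm end}|$. Theorem~\ref{th:level} with $\mu=\nu=P=1$ gives
\begin{equation}
|\omega(h)-\omega(h_m)|\le2^s|h|\eps_m .
\label{eq:elim}
\end{equation}
Passing to the Hermitian part is harmless, because $\omega(h)$ is real. By condition (b), any $(Y^\circ,\psi)$ satisfying the initial operator constraints generates a trajectory. Its functional $\omega'(h):=\int_0^1\psi(h(t,X(t),Y))\,dt$ satisfies the hypotheses of Theorem~\ref{th:level}, so \eqref{eq:elim} holds for $\omega'$ as well.

For (i), eq.~\eqref{eq:elim} for $\omega'$ shows that $p^\star$ is at most the value of the static problem plus $2^s|f|\eps_m$. For $\omega$, it shows that $q^k$ is at least the level-$k$ value of the static problem minus the same amount.

For (ii), let $\omega$ be feasible at level $k$. Since $s+m(r-1)\le k-k_1$, tameness provides a trajectory with $\omega'(h_m)=\omega(h_m)$ for all these $h$. It satisfies the initial state constraints. By \eqref{eq:elim}, $\omega'(f)\le\omega(f)+2^{s+1}|f|\eps_m$, and $\omega'(q_j)\ge-\delta$ with $\delta:=2^{s+1}\max_j|q_j|\eps_m$. Take its direct sum with the point of margin $\gamma$, giving the latter weight $\delta/(\gamma+\delta)$. The result is feasible, and the objective increases by at most $2|f|\delta/\gamma$.
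\end{proof}

\begin{proof}[Proof of Remark \ref{rem:linear}]
Here $\D$ does not raise the degree in $(t,x)$, so $|\D^jh|\le(sL)^j|h|$. Use the tests
\[
\sum_{j\le m}\frac{(1-t)^j}{j!}\D^jh\qquad\text{and}\qquad\sum_{j\le m}\frac{(1-t)^{j+1}}{(j+1)!}\D^jh .
\]
Their derivatives are $(1-t)^m\D^{m+1}h/m!$ and $-h+(1-t)^{m+1}\D^{m+1}h/(m+1)!$. As in Appendix~\ref{app:level}, the Cauchy--Schwarz inequality bounds the average of each remainder by $|\D^{m+1}h|/m!$. This gives \eqref{eq:elim} with the stated replacements, and the rest of the proof is unchanged.
\end{proof}

\section{Proof of Theorem \ref{th:quench}}
\label{app:quench}
A Pauli string $o$ of weight $w$ satisfies $|\D o|\le2\tau Ew$, and each string in $\D o$ involves at most one further neighboring site. So $\D^jf$ is a combination of strings supported in connected sets of at most $s+j$ sites, and
\[
|\D^jf|\le|f|(2\tau E)^j\,s(s+1)\cdots(s+j-1)\le A\Lambda^jj!,\qquad A:=2^s|f|.
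\]
For $j\le m+3$ all these strings belong to $\mathbb M$. In the infinite chain, we first translate $f$ to the center of the window.

Eq.~\eqref{eq:spintest} with $o=1$ gives $\omega(t^a)=1/(a+1)$ for $a\le2k_t$. Since $o^2=1$, the Cauchy--Schwarz inequality yields $|\omega(P(t)o)|\le\|P\|_2$ for $o\in\mathbb M$ and $\deg P\le k_t$. Lemma~\ref{lem:scalar} thus applies to $\ell_j(P):=\omega(P(t)\D^jf)$, with $a^i_j:=b_i(\D^jf)$.

It also applies to the true evolution $\psi_t:=\psi(e^{iH\tau t}\cdot e^{-iH\tau t})$, with $\ell_j(P):=\int_0^1P(t)\psi_t(\D^jf)\,dt$ and $a_j^i:=\psi_i(\D^jf)$. The two values of $\sigma(1)$ differ by at most $\eta\sum_{j\le m}A\Lambda^j\le2A\Lambda^m\eta$. This proves the bound.

Finally, let $b_0(\sigma_3^{(j)})=\varsigma_j\in\{\pm1\}$ for all $j$. Then $\sigma_3^{(j)}-\varsigma_j$ is a null vector of the moment matrix, so
\[
b_0(o\,\sigma_3^{(j)})=\varsigma_j\,b_0(o)=b_0(\sigma_3^{(j)}o)\qquad\text{for all }o\in\mathbb M.
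\]
If $o$ anticommutes with some $\sigma_3^{(j)}$, this forces $b_0(o)=0=\psi(o)$. Otherwise $o$ is a product of operators $\sigma_3^{(j)}$, and induction on its weight gives $b_0(o)=\psi(o)$. \qed

\end{document}
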